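# Online Regression Without Pooling Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online least-squares prediction by parties who hold different features of the same examples and compete with the best sum of one model from each party's class. For classes of sequential entropy $\epsilon^{-p}$, we determine the worst-case minimax regret, up to logarithmic factors, when messages may have length polynomial in the horizon $T$. For convex classes, communication is as good as pooling the features exactly when $p<1$ or $p\ge 2$. In between, the optimal exponent of $T$ is $p(4-p)/(4+p(4-p))$, so it jumps from $1/3$ to $3/7$ at $p=1$. Without convexity, the optimal exponent is $1/2$ for every $p<2$.

## 1 Introduction

In collaborative prediction (Collina et al., 2025), several parties observe different features of each example and exchange messages before predicting its label. They want to be as accurate as a model of all the features, using communication that does not grow with the size of those features. Sublinear regret is known to be possible. However, a learner who sees all the features can exploit the curvature of the square loss and obtain regret well below $\sqrt T$ (Rakhlin and Sridharan, 2014). To our knowledge, it has been open whether communicating parties can do the same for general model classes. We answer this question and find the optimal rate.

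As a running example, consider a diagnosis made jointly by a site that holds images and a site that holds clinical notes. Three aspects of this task matter here:

1. Each site has a rich model class, and its raw features may be arbitrarily long.
2. The benchmark is the best sum of two models, one from each class.
3. The two models may overlap heavily, so their sum can be much smaller than either of them.

The third aspect is the difficult one. Fast rates rely on the curvature of the loss in the *sum*, which neither site can measure alone.

We address it with a protocol in which each party turns its class into a short, evolving list of linear features. The parties regress jointly on these lists and learn the rest privately. We then prove that no protocol does better in the worst case, even with far longer messages. The table gives the optimal exponent of $T$ over classes of entropy $\epsilon^{-p}$, where

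$$\gamma(p)=\frac{p(4-p)}{4+p(4-p)}.$$

| | Pooled features | Messages, convex classes | Messages, arbitrary classes |
|---|---|---|---|
| $0<p<1$ | $p/(p+2)$ | $p/(p+2)$ | $1/2$ |
| $1\le p<2$ | $p/(p+2)$ | $\gamma(p)$ | $1/2$ |
| $p\ge2$ | $1-1/p$ | $1-1/p$ | $1-1/p$ |

The last two columns hold for every bandwidth between $T^{c(p)}$ and $\exp(T^{o(1)})$ bits per round, for a suitable constant $c(p)$. The first column is known, and the last row follows from known techniques. The other four entries are our contribution.

Our results concern information rather than computation. The protocols enumerate covers of the classes and need not run in polynomial time.

### 1.1 Related work

The closest work is that of Collina et al. (2025), which extends the agreement protocols of Aaronson (2005). They obtain $o(T)$ regret against sums of bounded, star-shaped, online learnable classes by exchanging only predictions. Bedaywi et al. (2026) study short protocols for communication games. Kearns et al. (2025) and Bateni et al. (2026) study predictions passed through a network. These works do not identify the optimal regret for general classes.

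Fitting each party's model to the others' residuals goes back to backfitting, and is used for split features by Zheng et al. (2011) and Xian et al. (2020). One can also add the outputs of several online learners and update each with the gradient at the sum (Cutkosky, 2019; Agarwal et al., 2020). We use this device together with chaining (Gaillard and Gerchinovitz, 2015). On their own, these tools give $\widetilde O(\sqrt T)$ for all $p<2$, which is the best previous guarantee we know for general convex classes.

We borrow several other techniques. Our rule for adding features is a reweighted form of the dictionary test of Engel et al. (2004). Regressing a linear part out of every candidate model is in the spirit of Robinson (1988). We use maximal-volume interpolation (Goreinov and Tyrtyshnikov, 2001), and we compare simplex volumes with entropy as Li and Siegel (2024) do. Our lower bound hides one coordinate among many by a standard information argument (Bar-Yossef et al., 2004; Shamir, 2014; Braverman et al., 2016).

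## 2 Problem Setting

There are $P\ge2$ parties. Party $i$ has a feature space $\mathcal X_i$ and a nonempty class $F_i$ of functions from $\mathcal X_i$ to $[-1,1]$. Round $t=1,\dots,T$ proceeds as follows:

- Each party $i$ privately observes $x_{i,t}\in\mathcal X_i$.
- The parties interactively broadcast a total of $b$ bits.
- A prediction $\hat y_t\in[-1,1]$ is computed from the public information.
- A label $y_t\in[-1,1]$ is revealed to everyone.

The public information consists of the messages, the past labels and any shared random coins. It also determines who speaks next. A protocol may depend on $T$ and on the classes. Its regret is

$$\mathrm{Reg}=\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{f_i\in F_i}\sum_{t=1}^T\Big(\sum_{i=1}^Pf_i(x_{i,t})-y_t\Big)^2 .$$

The data are arbitrary. Our lower bounds use sequences fixed before the interaction begins.

We measure complexity by sequential covers (Rakhlin et al., 2015), in the global form of Wu et al. (2022). A *forecaster* $e$ maps each prefix $x_1,\dots,x_t$ to a number $e_t\in[-1,1]$. A finite set $E$ of forecasters is an *$\epsilon$-cover of $F$ at horizon $n$* if, for every $x_1,\dots,x_n$ and $f\in F$, some $e\in E$ satisfies $\max_t|e_t-f(x_t)|\le\epsilon$.

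We say that $F$ has *exponent $p$* if, for every $n\ge1$ and $\epsilon\in(0,1]$, it has such a cover with

$$\ln|E|\le\epsilon^{-p}\ln^2(3n/\epsilon).$$

**Example 1 (Additive models).** A suitably scaled Hölder ball of smoothness $s$ on $[0,1]^d$ is convex and has exponent $d/s$.

**Example 2 (Features that cannot be compressed).** The functions $f:\mathbb N\to\mathbb R$ with $\sum_x|f(x)|\le1$ form a convex class of exponent $1$. A forecaster only needs the first arrival time and a rounded value for each of the at most $1/\epsilon$ points where $|f|>\epsilon$. Yet any two points are separated by $1$ under some $f$. Hence no fixed-length message describes a point well for the whole class.

**Further notation and the pooled benchmark.** Norms are Euclidean unless marked otherwise. Constants in $O(\cdot)$ may depend on $P$ and $p$, and $\widetilde O(\cdot)$ also hides powers of $\ln T$. We write $H(\epsilon)=\lceil\epsilon^{-p}\ln^2(3T/\epsilon)\rceil$. We use the following result.

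**Fact 1 (Rakhlin and Sridharan, 2014).** *Suppose a uniformly bounded class has $\epsilon$-covers at horizon $T$ of log-size $O(H(\epsilon))$, with $p<2$. Then a single learner can guarantee square-loss regret $\widetilde O(T^{p/(p+2)})$ against it.*

Adding forecasters from $\epsilon/P$-covers of the $F_i$ gives an $\epsilon$-cover of their sum. Fact 1 therefore applies to a learner with pooled features.

## 3 Algorithms

We give two protocols for convex classes. Section 3.1 treats $p<1$ by simulating the pooled learner. Section 3.2 treats $1\le p<2$, where Example 2 rules out that simulation.

### 3.1 Quantization-based approach

When $p<1$, a convex class lies uniformly within $2/T$ of the span of polynomially many of its members. Each party broadcasts the rounded values of these members at its current feature. Everyone replaces the feature by a fixed representative with the same message, and runs the pooled learner on the representatives.

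**Theorem 1.** *Suppose the classes are convex and have exponent $p<1$, and fix $p'\in(p,1)$. There is a protocol with $b=O(T^{p'/(1-p')}\ln T)$ and $\mathrm{Reg}=\widetilde O(T^{p/(p+2)})$.*

The proof is in Appendix A. In this range, keeping the features apart costs nothing in the rate.

### 3.2 Innovation-based approach

#### 3.2.1 Difficulties with two simple protocols

The simplest protocol predicts with the sum of one number from each party. Each party trains its number on the linear loss given by the shared residual $\hat y_t-y_t$. This gives $\widetilde O(\sqrt T)$ for $p<2$ and $\widetilde O(T^{1-1/p})$ for $p\ge2$ (see the end of Appendix B). It discards the curvature of the loss, so its rate does not improve as $p$ falls below $2$.

A second idea is to put a prior on each class and broadcast linear features that describe a *typical* function. Convexity ensures that few features suffice for any one prior. The best function in hindsight, however, need not be typical.

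#### 3.2.2 Our protocol and its guarantee

We make two changes. First, each party raises the prior weight of the functions that its features describe badly. It discards its current list whenever the total weight doubles.

Fix a scale $a\in(0,1]$ and integers $m,K\ge1$. For $0\le k\le K$, let $\epsilon_k=2^{-k}a/8$ and $H_k=H(\epsilon_k)$. Each party fixes $\epsilon_k$-covers $E_k$ of its class with $\ln|E_k|\le H_k$.

We modify $E_0$ as follows. A forecaster is left unchanged as long as some member of the class has been within $\epsilon_0$ of it on all rounds, including the current one. On the first round where this fails, it switches permanently to a member that was within $\epsilon_0$ on all earlier rounds. The result is still a cover, and every forecaster in it is now within $\epsilon_0$ of a single member of the class on all rounds.

**Algorithm 1: Features (run by party $i$)**

Set $\kappa=4m+Ta^2/H_0$, $S=\emptyset$, and $\omega(e)=1$ for all $e\in E_0$. On round $t$:

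1. If the total weight has at least doubled since the current epoch began, start a new epoch and set $S=\emptyset$. Let $\pi_t$ be the distribution proportional to $\omega$.
2. With $e_S=(e_s)_{s\in S}$, find $c\in\mathbb R^S$ minimizing
$$\mathbb E_{e\sim\pi_t}(e_t-\langle c,e_S\rangle)^2+a^2\|c\|^2. \tag{1}$$
3. If the minimum exceeds $a^2$, add $t$ to $S$ and allocate a new coordinate to it. Let $\phi_{i,t}$ be the unit vector of that coordinate.
4. Otherwise, let $\phi_{i,t}$ equal $c$ on the coordinates of $S$, rounded toward zero to multiples of $T^{-2}$, and zero elsewhere. Multiply each $\omega(e)$ by $1+(e_t-\langle c,e_S\rangle)^2/\kappa$.
5. Broadcast the outcomes of the two tests and the entries of $\phi_{i,t}$ on $S$.

Second, each party regresses the *joint* features out of all its forecasters. Let $\phi_t$ be the concatenation of the $\phi_{i,t}$, and let $\Sigma_t=I+\sum_{s\le t}\phi_s\phi_s^\top$. For $z\in\mathbb R^T$, define

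$$(Az)_t=\phi_t^\top\Sigma_t^{-1}\sum_{s<t}z_s\phi_s,\qquad \tilde z=z-Az .$$

We call $\tilde z$ the *innovation* of $z$. Since $A$ is linear, the innovation of a sum of models is the sum of their innovations. Each party can therefore learn its own term.

**Algorithm 2: Prediction**

Each party sets $Z_0=E_0$ and $Z_k=\{e-e':e\in E_k,\ e'\in E_{k-1}\}$ for $1\le k\le K$. For every $k$, it runs the Prod learner of Lemma 5 on $\{\tilde z:z\in Z_k\}$. On round $t$:

1. The parties run Algorithm 1.
2. Party $i$ broadcasts the sum $u_{i,t}$ of its learners' outputs, rounded to a multiple of $1/T$.
3. The prediction $\hat y_t$ is $(Ay)_t+\sum_iu_{i,t}$, clipped to $[-1,1]$.
4. Every learner is updated with the residual $r_t=\hat y_t-y_t$.

**Theorem 2.** *Suppose the classes are convex and have exponent $p<2$. With suitable parameters, Algorithms 1 and 2 use $b=\widetilde O\big(T^{2p/(4+p(4-p))}\big)$ bits per round and guarantee, on every sequence,*
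$$\mathrm{Reg}=\widetilde O\big(T^{\gamma(p)}\big).$$

Appendix B gives the complete statement and proof. There are about $a^{-p}$ epochs, each with about $a^{-2p/(2-p)}$ features, and each feature costs logarithmic regret. Learning the innovations costs about $a^{1-p/2}\sqrt T$. Balancing the two costs gives $\gamma(p)$, which is below $1/2$ for every $p<2$. At $p=1$, the protocol has regret $\widetilde O(T^{3/7})$ with $\widetilde O(T^{2/7})$ bits per round.

## 4 Longer Messages Do Not Help

The rate in Theorem 2 is worse than the pooled rate. The next result shows that this loss is unavoidable once $p\ge1$.

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. Let $1\le p<2$, $T\ge T_0$ and $1\le b\le\exp(T^{1/5})$. Then there is a convex class $F$ of exponent $p$ such that, for $F_1=F_2=F$, every randomized two-party protocol with bandwidth $b$ has*
$$\mathbb E[\mathrm{Reg}]\ge c\,T^{\gamma(p)}/\ln^2(bT)$$
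*on some sequence.*

The proof is in Appendix C. The data arrive in phases. In each phase, both parties receive long lists of vectors, and one pair nearly cancels to leave the mean of the labels. Finding that pair takes too many bits, so the parties pay for every dimension of the vectors.

Simply repeating the phase would give a class whose convex hull is just as hard for a pooled learner. We instead arrange the phases in a tree. A convex combination that spreads its weight in one phase then has little weight left at any one node of the next. The dimensions of the phases add up in the regret of the protocol, but not in the entropy of the class.

## 5 Application: Sparse Linear Regression

A single phase of the construction shows that convexity is essential to Theorems 1 and 2. Suppose each party holds $N$ real features and the benchmark selects one feature from each.

**Theorem 4.** *Let $T\ge T_0$, $b\ge1$, $N=bT^6$ and $4/\sqrt T\le a\le1$. Let $F_1=F_2=\{x\mapsto ax_j:j\in[N]\}$ on $[-1,1]^N$. Every randomized two-party protocol with bandwidth $b$ has $\mathbb E[\mathrm{Reg}]\ge a\sqrt T/128$ on some sequence.*

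With pooled features, exponential weights over the $N^2$ pairs has regret $O(\ln N)$. With $a=(\ln N)^{-1/p}$, the class has exponent $p$. The simple protocol of Section 3.2.1 is therefore optimal over arbitrary classes, up to logarithmic factors.

## 6 Conclusion

We determined the worst-case price of keeping features apart, for every entropy exponent and every sufficiently large polynomial bandwidth. The hard classes depend on $T$ and $b$, and particular classes can be easier. We leave open whether the rates for convex classes are attainable with only polylogarithmically many bits per round.

# Appendix

The appendix has four parts:

- A. The proof of Theorem 1 (quantization)
- B. The proof of Theorem 2 (innovations)
- C. The proof of Theorem 3 (the lower bound for convex classes)
- D. The proof of Theorem 4 and the verification of the table

## A Proofs for Theorem 1 (quantization-based protocol)

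**Lemma 1.** *Let $F$ be convex with exponent $p<p'<1$. There are $f_1,\dots,f_d\in F$, with $d=O(T^{p'/(1-p')})$, such that every $f\in F$ has coefficients $c_1,\dots,c_d\in[-2,2]$ satisfying*
$$\sup_x\Big|f(x)-\sum_{i\le d}c_if_i(x)\Big|\le 2/T .$$

*Proof.* Let $\Delta_k$ be the supremum of $|\det(f_i(x_j))_{i,j\le k}|$ over all $f_i\in F$ and all points $x_j$, with $\Delta_0=1$.

The simplex spanned by the origin and the rows of such a matrix has volume $|\det|/k!$. By convexity, each of its points has the form $\lambda\,(f(x_j))_{j\le k}$ with $\lambda\in[0,1]$ and $f\in F$. Round $\lambda$ to accuracy $\epsilon$, and approximate $f$ using an $\epsilon$-cover $E$ at horizon $k$. This covers the simplex with at most $2|E|/\epsilon$ cubes of side $4\epsilon$.

Take $\epsilon=k^{-1/p'}$. Since $p<p'$, we have $2|E|/\epsilon\le e^k$ for all $k$ larger than a constant. For those $k$,
$$\Delta_k\le k!\,(4e\epsilon)^k\le\big(4e\,k^{1-1/p'}\big)^k .$$

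Let $d\ge0$ be the least integer with $\Delta_{d+1}<T^{-(d+1)}$. The display gives $d=O(T^{p'/(1-p')})$. Minimality gives $\Delta_d\ge T^{-d}$, so $\Delta_{d+1}<\Delta_d/T$.

Choose $f_1,\dots,f_d$ and $x_1,\dots,x_d$ such that $G=(f_i(x_j))$ has $|\det G|\ge\Delta_d/2$. Given $f$, solve $\sum_ic_if_i(x_j)=f(x_j)$ for $j\le d$. Cramer's rule gives $|c_i|\le2$. Adding a row for $f$ and a column for $x$ to $G$ produces the determinant
$$\det G\cdot\Big(f(x)-\sum_ic_if_i(x)\Big).$$
Its absolute value is at most $\Delta_{d+1}$, which proves the claim. ∎

*Proof of Theorem 1.* A party holding $x$ broadcasts $(\lfloor dTf_i(x)\rfloor)_{i\le d}$, which takes $O(d\ln T)$ bits. If $x$ and $x'$ have the same message, Lemma 1 gives $|f(x)-f(x')|\le6/T$ for every $f$ in the class. Replacing all features by their representatives therefore changes the total loss of any comparator by $O(1)$. Apply Fact 1 to the sequence of representatives. ∎

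## B Proofs for Theorem 2 (innovation-based protocol)

Call $m$ *admissible* for $a$ if
$$m\ge6\,H\!\left(\frac{a}{48\sqrt m}\right)\ln\!\left(1+\frac{4m}{a^2}\right). \tag{2}$$
We assume this throughout, and set $D=3mH_0$.

Convexity enters only through the first lemma.

**Lemma 2.** *Let $C$ be a convex subset of a Euclidean space, covered by at most $e^h$ balls of radius $\rho$. For every finitely supported distribution on $C$, the second-moment matrix has at most $h+1$ eigenvalues that are at least $144\rho^2$.*

*Proof.* The second-moment matrix is the covariance plus a matrix of rank at most one. It suffices to show that the covariance has at most $h$ such eigenvalues.

Suppose it has $k\ge1$ of them. Subtract the mean and project onto their eigenspace. The image of $C$ is convex and contains the origin. Independent samples $X_1,\dots,X_k$ from the projected distribution satisfy
$$\mathbb E\det(X_1,\dots,X_k)^2=k!\det\mathbb E[X_1X_1^\top]\ge k!\,(12\rho)^{2k}.$$
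Hence the image contains a simplex of volume at least $(12\rho)^k/\sqrt{k!}\ge(12\rho/\sqrt k)^k$.

A $k$-dimensional ball of radius $\rho$ has volume at most $(\rho\sqrt{2\pi e/k})^k$. Comparing volumes gives $e^h\ge(12/\sqrt{2\pi e})^k\ge e^k$. ∎

**Lemma 3.** *In every epoch of Algorithm 1, fewer than $m$ rounds are added to $S$.*

*Proof.* Suppose otherwise. Let $S$ consist of the first $m$ added rounds of an epoch, and let $\pi$ be the distribution used on the last of them. Weights never decrease, and their total grows by a factor less than $2$ within the epoch. Thus $\pi_t\le2\pi$ for all $t\in S$.

Let $G=\mathbb E_\pi[e_Se_S^\top]$ and $Q=I+2G/a^2$. Eliminate the coordinates of $Q$ in time order. With $S'=\{s\in S:s<t\}$, the pivot at $t$ equals
$$1+\min_c\Big\{\|c\|^2+\frac2{a^2}\mathbb E_\pi(e_t-\langle c,e_{S'}\rangle)^2\Big\}.$$
This exceeds $2$, because $2\pi\ge\pi_t$ and the minimum of (1) exceeded $a^2$. Hence
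$$\ln\det Q>m\ln2 .$$

For the opposite bound, associate with each $e\in E_0$ a function $f_e$ in the class that is within $a/8$ of it on all rounds. Let $G_1$ be the second-moment matrix of $(f_e(x_t))_{t\in S}$ under $\pi$. Let $G_2$ be that of $(e_t-f_e(x_t))_{t\in S}$. Then $G\preceq2G_1+2G_2$ and $\operatorname{tr}G_2\le ma^2/64$. Therefore
$$\ln\det Q\le\ln\det(I+4G_1/a^2)+\operatorname{tr}(4G_2/a^2)\le\ln\det(I+4G_1/a^2)+m/16 .$$

Put $h=H(a/(48\sqrt m))$. The restriction of the class to the rounds in $S$ is convex, and it is covered by at most $e^h$ balls of radius $a/48$. By Lemma 2, at most $h+1\le2h$ eigenvalues of $G_1$ reach $a^2/16$. Every eigenvalue is at most $\operatorname{tr}G_1\le m$. Using (2),
$$\ln\det Q\le2h\ln(1+4m/a^2)+\frac m4+\frac m{16}\le m\Big(\frac13+\frac14+\frac1{16}\Big)<m\ln2 .$$
This is a contradiction. ∎

The next lemma shows that the reweighting makes the features accurate for every forecaster.

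**Lemma 4.** *Algorithm 1 allocates at most $D$ coordinates, and $\|\phi_{i,t}\|\le1$. For every $e\in E_0$, there is $w_e\in[-1,1]^D$ with*
$$\sum_{t=1}^T(e_t-\langle w_e,\phi_{i,t}\rangle)^2\le8Ta^2+12D .$$

*Proof.* Let $d_t(e)=e_t-\langle c,e_S\rangle$ on rounds that are not added, and let $d_t(e)=0$ on added rounds.

On a round that is not added, the minimum of (1) is at most $a^2$. Thus $\|c\|\le1$ and $\mathbb E_{\pi_t}d_t(e)^2\le a^2$. In particular, $\|\phi_{i,t}\|\le1$. Lemma 3 also gives $d_t(e)^2\le(1+\sqrt m)^2\le\kappa$.

The total weight grows by a factor at most $1+a^2/\kappa$ per round, and so by at most $\exp(H_0)$ overall. There are therefore at most $1+H_0/\ln2\le3H_0$ epochs. By Lemma 3, at most $D$ coordinates are allocated.

The final total weight is at most $\exp(2H_0)$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, every $e$ satisfies
$$\sum_td_t(e)^2\le4\kappa H_0=4Ta^2+16mH_0 .$$

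Let $w_e$ have entry $e_s$ in the coordinate allocated to round $s$, and zero in unused coordinates. Rounding changes each inner product by at most $|S|T^{-2}\le1/T$. The sum in the statement is therefore at most $8Ta^2+32mH_0+2\le8Ta^2+12D$. ∎

The operator $A$ is the Vovk–Azoury–Warmuth forecaster, which has the following guarantee.

**Fact 2 (Vovk, 2001; Azoury and Warmuth, 2001).** *Let $\Gamma=\sum_t\phi_t^\top\Sigma_t^{-1}\phi_t$. For all $z\in\mathbb R^T$ and all $w$,*
$$\|\tilde z\|^2\le\sum_t(z_t-\langle w,\phi_t\rangle)^2+\|w\|^2+\|z\|_\infty^2\,\Gamma .$$
*Moreover, $\Gamma\le\min\{T,\ln\det\Sigma_T\}$.*

By Lemma 4, $\phi_t\in\mathbb R^{PD}$ and $\|\phi_t\|^2\le P$. Thus $\Gamma\le PD\ln(1+T)$.

Innovations can have large individual entries, so we use a truncated version of Prod (Cesa-Bianchi et al., 2007).

**Lemma 5.** *Let $Z$ be a finite family of real sequences, let $|r_t|\le2$, and let $\eta>0$. Put $\bar z_t=z_t\mathbf 1\{|z_t|\le1/(4\eta)\}$. Let $u_t$ be the average of $\bar z_t$ over $z\in Z$ with weights $\prod_{s<t}(1-\eta r_s\bar z_s)$. Then, for every $z\in Z$,*
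$$\sum_tr_t(u_t-z_t)\le\frac{\ln|Z|}\eta+12\eta\|z\|^2 .$$

*Proof.* On round $t$, the total weight is multiplied by $1-\eta r_tu_t\le\exp(-\eta r_tu_t)$. Compare the final total with the weight of $z$, using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$. This gives
$$\sum_tr_t(u_t-\bar z_t)\le\frac{\ln|Z|}\eta+4\eta\|z\|^2 .$$
Finally, $|r_t(z_t-\bar z_t)|\le8\eta z_t^2$. ∎

Define
$$B_0=8Ta^2+13D+PD\ln(1+T),\qquad B_k=18T\epsilon_k^2\quad(k\ge1).$$
The learner at level $k$ uses $\eta_k=\sqrt{H_k/B_k}$.

**Theorem 2 (complete statement).** *For convex classes and admissible $m$, the protocol uses $O(m\ln T)$ bits per round and guarantees*
$$\mathrm{Reg}=O\Big(mH_0\ln T+\sqrt T\sum_{k=0}^K\epsilon_k\sqrt{H_k}+T\epsilon_K\Big). \tag{3}$$
*For $p<2$, the parameters can be chosen so that $m=\widetilde O(T^{2p/(4+p(4-p))})$ and $\mathrm{Reg}=\widetilde O(T^{\gamma(p)})$.*

*Proof.* By Lemma 3, a party's features take $O(m\ln T)$ bits. Before rounding, its scalar has magnitude at most $\sum_k1/(4\eta_k)$, so it takes $O(\ln(mT))$ bits.

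Fix comparators $f_i\in F_i$, and identify each with its sequence of values. Let $h=\sum_if_i$, and define the intermediate comparator
$$\zeta=Ay+\sum_i\tilde f_i .$$
By linearity, $y-\zeta$ is the innovation of $y-h$. Fact 2 with $w=0$ gives
$$\|y-\zeta\|^2\le\|y-h\|^2+(P+1)^2\,\Gamma . \tag{4}$$

Let $v_t$ be the prediction before clipping. Since $y_t\in[-1,1]$, we have $r_t(\hat y_t-v_t)\le0$. By convexity of the square,
$$(\hat y_t-y_t)^2-(\zeta_t-y_t)^2\le2r_t(\hat y_t-\zeta_t)\le2r_t(v_t-\zeta_t)=2\sum_ir_t(u_{i,t}-\tilde f_{i,t}). \tag{5}$$

The right side separates over the parties. Fix $i$, and choose $e^k\in E_k$ within $\epsilon_k$ of $f_i$ on all rounds. Write
$$f_i=z^0+z^1+\dots+z^K+z^*,\qquad z^0=e^0,\quad z^k=e^k-e^{k-1},\quad z^*=f_i-e^K .$$
Fact 2 bounds the innovation of each piece:

- For $z^0$, place the vector from Lemma 4 in the coordinates of party $i$. This gives $\|\tilde z^0\|^2\le B_0$.
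- For $k\ge1$, use $w=0$, $\|z^k\|_\infty\le3\epsilon_k$ and $\Gamma\le T$. This gives $\|\tilde z^k\|^2\le B_k$.
- In the same way, $\|\tilde z^*\|^2\le2T\epsilon_K^2$.

Apply Lemma 5 at every level, with $\ln|Z_k|\le2H_k$, and apply Cauchy–Schwarz to $\tilde z^*$. Including the rounding of $u_{i,t}$, we obtain
$$\sum_tr_t(u_{i,t}-\tilde f_{i,t})\le14\sum_{k=0}^K\sqrt{H_kB_k}+3T\epsilon_K+2 .$$
Since $H_0\le D$, we have $\sqrt{H_0B_0}=O(\epsilon_0\sqrt{TH_0}+D\ln T)$. Combining these bounds with (4) and (5) proves (3).

Now let $p<2$ and $q=p(4-p)$. Take
$$a=T^{-(2-p)/(4+q)},\qquad m=\big\lceil C(a^{-p}\ln^3T)^{2/(2-p)}\big\rceil,\qquad K=\lceil\log_2T\rceil .$$
Condition (2) holds for a large enough constant $C=C(p)$. Then $m=\widetilde O(T^{2p/(4+q)})$ and
$$mH_0=\widetilde O\big(a^{-q/(2-p)}\big)=\widetilde O\big(T^{q/(4+q)}\big).$$
The middle term of (3) is $\widetilde O(\sqrt T\,a^{1-p/2})$. This has the same exponent, because $(2-p)^2=4-q$. The last term is $O(1)$. ∎

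**The simple protocol.** Omit Algorithm 1, and set $A=0$ and $a=1$. Then $\|z^0\|^2\le T$ holds without convexity, and we may take $B_0=T$. The proof above gives (3) without its first term, using $O(\ln T)$ bits per round. This is $\widetilde O(\sqrt T)$ for $p<2$. For $p\ge2$, choosing $\epsilon_K\asymp T^{-1/p}$ gives $\widetilde O(T^{1-1/p})$.

## C Proofs for Theorem 3 (lower bound)

The construction uses integers $M,L\ge1$ and a number $\delta\in(0,1/2]$. Set
$$m=L^2,\qquad a=L\delta,\qquad \ell=\lfloor1/(4\delta^2)\rfloor,\qquad N=bT^6,\qquad \Lambda=\ln(bT).$$
We require $a\le1$ and $Mm\ell\le T$. Note that $1/8\le\ell\delta^2\le1/4$. Mutual information is written $\mathcal I$ and measured in nats.

We begin with the communication argument.

**Lemma 6.** *Let $\nu_1,\nu_2$ be distributions on finite sets. Under the null law, $U_1,\dots,U_N\sim\nu_1$ and $V_1,\dots,V_N\sim\nu_2$ are all independent. Under the planted law, the pair $(U_J,V_J)$ at a uniform index $J$ is instead drawn from a joint law $\rho$. Suppose that, for $k=1,2$, the $k$th marginal of $\rho$ has a density with respect to $\nu_k$ whose second moment under $\nu_k$ is at most $\chi$.*

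*Consider any deterministic $B$-bit protocol between a party holding $U$ and a party holding $V$. The two laws of its transcript have total variation distance at most $2\sqrt{\chi B/N}$.*

*Proof.* Let $P_0$ be the null law of the transcript $\Pi$, and let $P_j$ be its planted law given $J=j$. Fix a transcript $\sigma$ with $P_0(\sigma)>0$. The inputs producing it form a rectangle $\mathcal A\times\mathcal B$. Under the null law, define
$$\alpha(u)=\frac{\Pr(U\in\mathcal A\mid U_j=u)}{\Pr(U\in\mathcal A)},\qquad \beta(v)=\frac{\Pr(V\in\mathcal B\mid V_j=v)}{\Pr(V\in\mathcal B)} .$$
Then $P_j(\sigma)=P_0(\sigma)\,\mathbb E_\rho[\alpha\beta]$.

Nonnegative numbers satisfy $1-\alpha\beta\le(1-\alpha)_++(1-\beta)_+$. By Cauchy–Schwarz and the inequality $(1-x)_+^2\le2(x\ln x-x+1)$,
$$\mathbb E_\rho(1-\alpha)_+\le\sqrt{2\chi\,\mathbb E_{\nu_1}[\alpha\ln\alpha]},$$
and likewise for $\beta$.

The function $\alpha$ is the null conditional density of $U_j$ given $\Pi=\sigma$. Averaging over $\sigma\sim P_0$ and using Jensen's inequality,
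$$\mathrm{TV}(P_0,P_j)=\sum_\sigma\big(P_0(\sigma)-P_j(\sigma)\big)_+\le2\sqrt{\chi\big(\mathcal I(\Pi;U_j)+\mathcal I(\Pi;V_j)\big)} .$$
These informations are taken under the null law. The $2N$ inputs are independent, so the informations sum to at most the entropy of $\Pi$, which is at most $B$. Averaging over $j$ completes the proof. ∎

**One phase.** Let $X$ have the triangular law $\tau(z)=(L-|z|)_+/L^2$ on the integers. A phase is generated as follows.

1. Draw an $N\times m$ matrix $U$ with independent entries distributed as $\delta X$.
2. Independently, draw an $N\times m$ matrix $V$ with independent entries distributed as $\delta(\xi-X)$, where $\xi$ is an independent uniform sign.
3. Draw $s\in\{\pm1\}^m$ and $J\in[N]$ uniformly and independently.
4. Replace row $V_J$ by $\delta s-U_J$.
5. For $j=1,\dots,m$ in order, play $\ell$ rounds whose labels in $\{\pm1\}$ are drawn independently with mean $\delta s_j$.

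All matrix entries lie in $\delta\{-L,\dots,L\}$. The sum $U_J+V_J$ is the vector of label means.

**Lemma 7.** *Let $T\ge T_0$, and suppose a phase is generated independently of the past. Even if party 1 is given all of $U$ and party 2 all of $V$, the expected loss of the protocol in this phase exceeds that of the predictions $\delta s_j$ by at least $m/32$.*

*Proof.* Condition on the past and on all random coins. Call the experiment that omits step 4 the null experiment. There, $(U,V)$ is independent of $s$ and the labels.

Consider a round of coordinate $j$ in the null experiment. Let $Y$ consist of the earlier labels of that coordinate. They are independent given $s_j$, and each carries at most $\delta^2$ information about it. By Pinsker's inequality,
$$\mathbb E\big[\mathbb E[s_j\mid Y]^2\big]\le2\,\mathcal I(s_j;Y)\le2\ell\delta^2\le1/2 .$$
Given the matrices and all earlier labels, the current label has mean $\delta\,\mathbb E[s_j\mid Y]$. So every prediction satisfies
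$$\mathbb E(\hat y_t-y_t)^2\ge1-\delta^2/2 . \tag{6}$$

We now compare the two experiments. Condition on $s$ and on all labels of the phase, whose joint law is the same in both. The phase becomes a deterministic protocol on $(U,V)$ with at most $bT$ bits.

The planted row of $U$ has its null marginal. The entries of the planted row of $V/\delta$ are independent, with laws $\tau(\cdot-s_j)$. Their null law is $\bar\tau(z)=(\tau(z-1)+\tau(z+1))/2$.

These two laws are supported on $|z|\le L$ and agree at $z=0$. For $1\le|z|\le L$, they differ by at most $L^{-2}$, and $\bar\tau(z)\ge(L-|z|+1)/(2L^2)$. Therefore
$$\sum_{|z|\le L,\ z\ne0}\frac{(\tau(z-s_j)-\bar\tau(z))^2}{\bar\tau(z)}\le\frac{4(1+\ln L)}{L^2}.$$
Second moments of densities multiply over the $m=L^2$ entries. Lemma 6 thus applies to the rows with $\chi=(eL)^4$.

Since $L^2\le T$, the total variation distance is at most $2e^2T^{-3/2}$. Since $\delta^2\ge1/(8T)$, this is at most $\delta^2/16$ once $T$ exceeds an absolute constant $T_0$.

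Each loss is a $[0,4]$-valued function of the transcript and the labels. By (6), its expectation in the actual phase is at least $1-3\delta^2/4$. The prediction $\delta s_j$ has expected loss $1-\delta^2$. The total difference is at least $m\ell\delta^2/4\ge m/32$. ∎

**The class.** A *path* is a sequence $(C_1,i_1,\dots,C_M,i_M)$, where each $C_k$ is an $N\times m$ matrix over $\delta\{-L,\dots,L\}$ and each $i_k\in[N]$. A *node* of depth $k$ is a prefix $v=(C_1,i_1,\dots,C_k)$, and we write $C_v=C_k$. The features are the pairs $(v,j)$ with $j\in[m]$, together with a dummy point.

Each path defines a function. Its value at $(v,j)$ is $C_k[i_k,j]$ if $v$ is the depth-$k$ node of that path, and its value is zero everywhere else. Let $F$ be the convex hull of these functions.

The entropy bound combines Maurey's sampling argument (Pisier, 1981) with the heavy-child argument of Sleator and Tarjan (1983).

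**Lemma 8.** *There is an absolute constant $C_0\ge2$ such that, for all $p\in[1,2]$, $n\ge1$ and $\epsilon\in(0,1]$, the class $F$ has an $\epsilon$-cover at horizon $n$ with*
$$\ln|E|\le C_0\Lambda^2\,(M+L^{2-p})\,(a/\epsilon)^p\,\ln^2(3n/\epsilon).$$

*Proof.* If $\epsilon\ge a$, the zero forecaster suffices. Otherwise, put $\theta=\epsilon/a<1$ and $\Lambda'=\ln(3n/\epsilon)$. Fix a feature sequence and $f\in F$. We construct a short bit string from which a forecaster can approximate $f$ online.

Represent $f$ by a distribution over paths. Let $w(v)$ be the probability of visiting $v$, and let $w(v,i)$ be the probability of visiting $v$ and choosing index $i$ there. Then
$$f(v,j)=\sum_iw(v,i)\,C_v[i,j].$$

Call $v$ *heavy* if $w(v)>\theta$. At any other node, $|f(v,j)|\le\epsilon$, so the forecaster may predict zero. The weights at each depth sum to one, so there are at most $M/\theta$ heavy nodes.

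For heavy $v$, let $i_v$ maximize $w(v,i)$, and put $\lambda_v=w(v)-w(v,i_v)$. If a path chooses an index other than $i_v$, all its later nodes have weight at most $w(v)/2$. A path can therefore do this at no more than $1+\log_2(1/\theta)$ heavy nodes. Taking the expectation over paths gives
$$\sum_{v\text{ heavy}}\lambda_v\le1+\log_2(1/\theta)=O(\Lambda'). \tag{7}$$

For each heavy node that occurs in the sequence, we record its first arrival time, the index $i_v$, and the weight $w(v,i_v)$ to accuracy $\theta/4$. The arrival time lets the forecaster read $v$, and hence $C_v$, from the features. We also describe the remaining vector $\sum_{i\ne i_v}w(v,i)C_v[i,\cdot]$, to accuracy $3\epsilon/4$ in every coordinate. We use the shorter of two descriptions:

- Round each of its $m$ entries. This takes $O(m\Lambda')$ bits.
- Record $\lambda_v$ to accuracy $\theta/4$, together with $\lceil8(\lambda_v/\theta)^2\ln(4m)\rceil$ row indices. Choose the indices so that $\lambda_v$ times the average of their rows is within $\epsilon/2$ of the remaining vector. They exist by Hoeffding's inequality and a union bound, applied to independent draws of $i\ne i_v$ with probabilities $w(v,i)/\lambda_v$. No indices are needed if $\lambda_v=0$.

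The record for $v$ determines $f(v,\cdot)$ to accuracy $\epsilon$. In a self-delimiting encoding, its length is
$$O\big(\Lambda^2\Lambda'\,(1+\min\{m,(\lambda_v/\theta)^2\})\big).$$

Because $1\le p\le2$ and $\lambda_v\le1$,
$$\min\{m,(\lambda_v/\theta)^2\}\le m^{1-p/2}(\lambda_v/\theta)^p\le L^{2-p}\theta^{-p}\lambda_v .$$
Sum over the heavy nodes, using (7) and $M/\theta\le M\theta^{-p}$. The total length is $O(\Lambda^2\Lambda'^2(M+L^{2-p})\theta^{-p})$. The forecasters given by all strings up to this length, clipped to $[-1,1]$, form the cover. ∎

*Proof of Theorem 3.* Let $L$ be the largest integer such that
$$L^{4-p+4/p}\,(3C_0\Lambda^2)^{2/p}\le T .$$
Since $\ln b\le T^{1/5}$, we have $L\ge1$ after increasing $T_0$ if necessary. Set
$$M=\lceil L^{2-p}\rceil,\qquad \delta=(3C_0\Lambda^2L^2)^{-1/p}.$$
Then $\delta\le1/2$, $a\le1$ and $Mm\ell\le L^{4-p}\delta^{-2}\le T$. Also,
$$C_0\Lambda^2(M+L^{2-p})a^p\le3C_0\Lambda^2L^2\delta^p=1 .$$
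By Lemma 8, $F$ has exponent $p$.

Generate $M$ independent phases, with matrices $U^k,V^k$ and planted indices $J^k$. During coordinate $j$ of phase $k$, give the two parties the features
$$\big((U^1,J^1,\dots,J^{k-1},U^k),\,j\big)\qquad\text{and}\qquad\big((V^1,J^1,\dots,J^{k-1},V^k),\,j\big).$$
On any remaining rounds, use the dummy feature and the label zero.

Consider the functions of the two paths $(U^1,J^1,\dots,U^M,J^M)$ and $(V^1,J^1,\dots,V^M,J^M)$. Their sum equals the label mean on every round. By Lemma 7, the expected regret against them is at least
$$\frac{Mm}{32}\ge\frac{L^{4-p}}{32}\ge c\,\Big(\frac T{\Lambda^{4/p}}\Big)^{\frac{4-p}{4-p+4/p}}=c\,\frac{T^{\gamma(p)}}{\Lambda^{4\gamma(p)/p}}\ge c\,\frac{T^{\gamma(p)}}{\Lambda^2}.$$
The data were drawn independently of the protocol, so some fixed sequence attains this bound. ∎

## D Proofs for Theorem 4 and the table

*Proof of Theorem 4.* Use one phase with $L=\lfloor(a^2T)^{1/4}\rfloor\ge2$ and $\delta=a/L\le1/2$. It lasts $m\ell\le L^4/(4a^2)\le T$ rounds. During coordinate $j$, give the parties the $j$th columns of $U/a$ and $V/a$. Use zero features and zero labels on the remaining rounds.

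If both parties select feature $J$, the sum of their models equals the label mean. By Lemma 7, the expected regret is at least $L^2/32\ge a\sqrt T/128$. ∎

**Verifying the table.** The upper bounds follow from Fact 1, Theorems 1 and 2, and the simple protocol. For $\ln b=T^{o(1)}$, Theorems 3 and 4 give the lower bounds $\gamma(p)$ and $1/2$. They extend to $P>2$ by giving the other parties constant features and the zero class.

It remains to check that the pooled rates are necessary even for convex classes. This is the standard cube construction. For $d\le\delta^{-p}$, the functions from $[d]$ to $[-\delta,\delta]$, extended by zero at a dummy point, form a convex class of exponent $p$. Give this class to one party and the zero class to the others.

- For $p<2$ and large $T$, take $\delta=T^{-1/(p+2)}$ and $d=\lfloor\delta^{-p}\rfloor$. Present each point $\ell=\lfloor1/(4\delta^2)\rfloor$ times, with labels as in a phase, and pad with the dummy point and label zero. By the argument for (6), the expected regret is at least $d\ell\delta^2/2\ge d/16=\Omega(T^{p/(p+2)})$.
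- For $p\ge2$, take $\delta=T^{-1/p}$ and $d=T$. Present each point once, with an independent uniform sign as its label. The expected regret is at least $T(2\delta-\delta^2)\ge T^{1-1/p}$.

Both bounds hold with pooled features, and hence for every protocol. ∎
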